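# A Closed-Form Bias Coefficient for Monte Carlo Tree Search with Baseline Bootstrapping

Claude

*Autonomous unpublished manuscript*

## Abstract

MCTS-SPIBB (Castellini et al., 2023) improves a baseline policy online by tree search. Its convergence theorem bounds the bias of the average payoff after $m$ simulations by $O(\ln m/m)$. The theorem assumes that the payoffs produced by the search concentrate, and its numerator contains $L^DK^D$ for depth $D$, $L$ bootstrapped actions and $K$ non-bootstrapped actions. We replace UCT with a selection rule that needs no such assumption. Our setting is a finite tree with known baseline and transition probabilities, independent sub-Gaussian leaf payoffs with means in $[0,1]$, and a unique optimal policy. We prove that the bias is at most a universal constant times $(\mathcal H\ln m+\text{a term independent of }m)/m$, where $\mathcal H$ is an explicit sum over the leaves. For Gaussian payoffs, and for Bernoulli payoffs with sufficiently close means in $[1/4,1/2]$, no consistent rule improves on $\mathcal H$ by more than a universal factor. On the regular tree, with baseline mass $q$ on the non-bootstrapped actions, the optimal worst-case coefficient of $\ln m$ has exponential base $\max\{L+1,\,1-q+qK\}$ for very small gaps. For a fixed gap and payoffs in $[0,1]$, the base is $\max\{L+1,\,K^q\}$.

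## 1. Introduction

A policy learned from logged data is often acceptable only if it is unlikely to perform worse than the policy that collected the data. Safe Policy Improvement with Baseline Bootstrapping (SPIBB; Laroche et al., 2019) meets this requirement by keeping the baseline probability of every rarely observed action and optimizing the remaining probability mass. Castellini et al. (2023) carry out this optimization online with Monte Carlo Tree Search (MCTS). Their algorithm, MCTS-SPIBB, samples the bootstrapped actions from the baseline and selects among the others with UCT (Kocsis & Szepesvári, 2006).

Their main result, Theorem 5.2, concerns the average payoff $\bar X_m$ of $m$ simulations in a tree with stochastic payoffs at the leaves. It gives a bias of order $\ln m/m$, with a numerator that contains $L^DK^D$. The result rests on their Assumption A.5, by which the average payoff of each action satisfies a Hoeffding-type inequality. At internal nodes these averages are generated by UCT itself, and such concentration cannot be taken for granted (Shah et al., 2020). The theorem also leaves open how the bias must depend on the tree and on the baseline.

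We address both points for the same estimator and the same kind of simulation, changing only the rule that selects non-bootstrapped actions. Let $w_y$ be the largest probability with which a policy satisfying the SPIBB constraint reaches leaf $y$. Let $\Delta_y$ be the smallest loss of a deterministic choice of non-bootstrapped actions that can reach $y$. The relevant quantity is

$$\mathcal H=\sum_{y:\ \Delta_y>0}\frac{w_y}{\Delta_y}. \tag{1}$$

The ratio $\Delta_y/w_y$ is the least loss paid per observation of $y$. Without bootstrapping or random transitions, (1) is the usual sum of inverse gaps. With them, $\mathcal H$ can be exponentially smaller than the number of leaves.

This paper makes three contributions, for finite trees with known probabilities and independent leaf payoffs:

i) A selection rule, Flow-SPIBB, with a finite-time bias bound whose logarithmic term is $O(\mathcal H\ln m/m)$. This bound needs sub-Gaussian payoffs with means in $[0,1]$ and a unique optimal policy.

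ii) A lower bound of the same order for every consistent rule, with Gaussian payoffs or with Bernoulli payoffs whose means are close and lie in $[1/4,1/2]$.

iii) On the regular tree of Castellini et al., the optimal worst-case exponential base of the logarithmic term, both for very small gaps and for a fixed gap. The remaining term of our bound has base $L+K$ in place of $LK$.

## 2. Related Work

Three lines of research bear on these results.

**Safe policy improvement** seeks guarantees relative to a baseline (Thomas et al., 2015; Petrik et al., 2016; Laroche et al., 2019). Its combination with tree search is due to Castellini et al. (2023) and was developed further by Bianchi et al. (2025). We study the planning error inside the estimated model. The statistical guarantee that links this model to the environment is a separate matter.

**MCTS-based planning** with UCT can be extremely slow (Coquelin & Munos, 2007; Orseau & Munos, 2024). Shah et al. (2020) identified the gap in the original analysis and proved a bias of $O(m^{-1/2})$ with polynomial bonuses. Chang (2024) observed that UCB1 over whole policies recovers the order $\ln m/m$, so that order is not our contribution. His coefficient is a sum over policies, whose number is doubly exponential in $D$ when $L\ge1$. Another literature counts simulator calls for arbitrary estimators that may restart from any state (Kearns et al., 2002; Grill et al., 2016; Belomestny, 2026). Our lower bounds concern $\bar X_m$ only.

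**Instance-dependent regret** is the closest topic, because $m$ times the bias is a cumulative regret. The optimal coefficient of $\ln m$ is known implicitly, as the value of an optimization problem (Graves & Lai, 1997; Tirinzoni et al., 2021). General algorithms attain it asymptotically (Combes et al., 2017; Lattimore & Szepesvári, 2017; Wagenmaker & Foster, 2023).

Explicit bounds use value gaps or return gaps (Simchowitz & Jamieson, 2019; Dann et al., 2021). They allow unknown transitions and general graphs. On our trees, however, they charge each noisy suboptimal leaf at least the order of the inverse sum of the gaps on its path, however unlikely the leaf is. To our knowledge, the evaluation (1) of the implicit coefficient up to universal constants is new, as is a finite-time bound that attains it with our additive term.

The algorithm uses several known ideas. Staged experimental designs weighted by estimated gaps follow Wagenmaker et al. (2021). The logarithmic barrier is a form of inverse gap weighting (Abe & Long, 1999; Foster et al., 2020). Squaring the horizon between restarts follows Auer & Ortner (2010). The sum $\sum_y w_y$ is the coverability coefficient of Xie et al. (2023).

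## 3. Background

### 3.1. Markov Decision Processes and Baseline Bootstrapping

A dataset $\mathcal D$ collected with a baseline $\pi_0$ gives an estimated Markov decision process with transition model $T^{\mathcal D}$. A state-action pair is *bootstrapped* if it occurs fewer than $N_\wedge$ times in $\mathcal D$. The SPIBB constraint requires $\pi(s,a)=\pi_0(s,a)$ on these pairs. The planner knows $\pi_0$ and $T^{\mathcal D}$.

### 3.2. The Search Tree

Unrolling the model to a fixed depth gives a finite tree.

- A state is a *chance node*. It leads to each bootstrapped action with its baseline probability, and with the remaining probability to a decision node.
- The children of a *decision node* are the non-bootstrapped actions.
- An action is a chance node governed by $T^{\mathcal D}$.

We remove branches of probability zero, treat decision nodes with one child as chance nodes, and assume that some decision node remains. Let $\mathcal Y$ be the set of leaves and $\mathcal Y_x$ the set of leaves below $x$. A visit to leaf $y$ returns a payoff with unknown mean $\mu_y$, such as the rewards along the path plus a rollout of a fixed policy.

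The value $V(\cdot)$ equals $\mu_y$ at a leaf, the average over the children at a chance node, and their maximum at a decision node. Its value $V$ at the root is the optimum in the tree under the SPIBB constraint.

The *weight* $w_v$ of a node is the product of the chance probabilities on its path, and $w_{\min}=\min_yw_y$. A *plan* is the set $U$ of leaves that stay reachable after one child is fixed at every decision node. Its value is $J(U)=\sum_{y\in U}w_y\mu_y$. A *plan at $x$* is defined in the same way inside the subtree of $x$, and has total weight $w_x$.

Give each edge $(x,v)$ out of a decision node the length $w_x(V(x)-V(v))$, and give all other edges length zero. For a set $I$ of leaves contained in some plan, let $\Delta(I)$ be the total length of the union of the paths from the root to $I$. Telescoping gives $\Delta(U)=V-J(U)$ for every plan. Completing $I$ with optimal choices then shows that

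$$\Delta(I)=V-\max_{U\supseteq I}J(U). \tag{2}$$

In (1), $\Delta_y=\Delta(\{y\})$.

### 3.3. Monte Carlo Tree Search

A simulation descends from the root to a leaf. Chance nodes are sampled from their prescribed probabilities, and a *selection rule* chooses at decision nodes. Given its random seed and the earlier simulations, any rule determines a plan $U_t$ for simulation $t$. That simulation reaches $y\in U_t$ with probability $w_y$. Therefore

$$R_m:=m\,(V-\mathbb E\bar X_m)=\mathbb E\sum_{t=1}^m\Delta(U_t). \tag{3}$$

The bias is thus also the expected loss of a plan drawn uniformly from $U_1,\dots,U_m$. A rule is *consistent* on a family of payoff distributions if $R_m=o(m^a)$ for every $a>0$ and every member of the family.

## 4. Method

### 4.1. Flow-SPIBB: Overview

The rule keeps a set of *active* leaves. A node is active if it has an active leaf below it, and a plan is active if all its leaves are. A *front node* is a decision node with at least two active children and with no ancestor of that kind. Each simulation passes through at most one front node.

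Each front node $x$ works in stages. A stage has a scale $\delta$ and starts from estimates $\hat\mu_y$. For the active plans $U$ at $x$, put

$$\hat J(U)=\sum_{y\in U}w_y\hat\mu_y,\qquad \hat\Delta(U)=\max_{U'}\hat J(U')-\hat J(U),\qquad g(U)=\delta+\hat\Delta(U).$$

Let $\Lambda=\ln(2|\mathcal Y|)$ and $c_0=5120$, and let $\ell$ be the confidence parameter set in Algorithm 1. Each active leaf below $x$ receives the coefficient

$$c_y=c_0\,(\ell w_y+\Lambda w_x)/\delta. \tag{4}$$

The stage assigns numbers $\alpha_U\ge0$ to the active plans at $x$ so as to maximize

$$\sum_y c_y\ln z_y-\sum_U\alpha_U\,g(U), \tag{5}$$

where $z_v$ is the sum of $\alpha_U$ over the plans passing through node $v$.

In (4), the confidence parameter multiplies the leaf weight. The rule needs high confidence only about the values of plans, to which a light leaf contributes little. The second term of (4) pays for optimizing over many plans and does not grow with $m$.

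### 4.2. Flow-SPIBB: Algorithm

Plans need not be enumerated. We have

$$\sum_U\alpha_Ug(U)=z_x\big(\delta+\max_U\hat J(U)\big)-\sum_yz_yw_y\hat\mu_y,$$

so (5) is a concave program in the flow $z$. This flow is copied at chance nodes and split at decision nodes. Choosing child $v$ of each decision node $u$ independently with probability $z_v/z_u$ draws $U$ with probability $\alpha_U/z_x$, for a maximizer $\alpha$.

**Algorithm 1: Flow-SPIBB.** For epochs $k=1,2,\dots$:

1. Set $\tau=2^{2^k}$ and $\ell=2\ln\tau$. Activate all leaves and set $\hat\mu=0$.
2. Call StartStage$(x,1)$ at every front node $x$.
3. Run $\tau$ simulations. At a decision node at or below a front node, follow the current flow. At any other decision node, take the only active child. Call EndStage as soon as a stage has met all its quotas.

**Algorithm 2: StartStage$(x,\delta)$.**

1. Solve (5) and set $n_y=w_yz_y$.
2. Give each active leaf with $n_y\ge\Lambda$ a *quota* of $\lceil n_y\rceil$ new payoffs.
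3. If no leaf has a quota, call EndStage immediately.

**Algorithm 3: EndStage$(x,\delta)$.**

1. For each leaf with a quota, set $\hat\mu_y$ to the average of its first $\lceil n_y\rceil$ payoffs in this stage. Set $\hat\mu_y=0$ for the other leaves below $x$.
2. Halve $\delta$. Below $x$, keep active only the leaves that lie in an active plan with $\hat\Delta(U)\le\delta$, computed from the new estimates.
3. Call StartStage$(x',\delta)$ for every front node $x'$ in the subtree of $x$, including $x$ if it is still one.

The rule knows neither $m$ nor the gaps. Unlike UCT, it holds the whole finite tree in memory and solves one concave program per stage.

## 5. Theoretical Analysis

We state one assumption and three theorems. Complete proofs are in Appendix A. The letter $C$ denotes a universal constant.

**Assumption 1.** (a) Payoffs are independent across leaves and visits. At each leaf they are identically distributed and 1-sub-Gaussian. (b) The means lie in $[0,1]$. (c) The optimal plan $U^*$ is unique.

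Independent, identically distributed payoffs in $[0,1]$ at each leaf satisfy (a) and (b). Part (c) allows ties at nodes that $U^*$ does not reach. Nothing is assumed about averages at internal nodes.

Let $\mathcal X^*$ be the set of decision nodes reached by $U^*$. For $x\in\mathcal X^*$, let $\operatorname{gap}(x)$ be the difference in value between its two best children, and put

$$\mathcal B=\sum_{x\in\mathcal X^*}\frac{|\mathcal Y_x|}{\operatorname{gap}(x)}.$$

We begin with the upper bound, which holds on every finite tree.

**Theorem 5.1.** *Under Assumption 1, for every $m\ge2$, Flow-SPIBB satisfies*

$$0\le V-\mathbb E\bar X_m\le C\,\frac{\mathcal H\ln m+\mathcal B\ln^2(2|\mathcal Y|)}{m}.$$

*Under part (a) alone, the bias is still $O(\ln m/m)$, with a constant depending on the instance. In particular, the rule is consistent.*

*Proof. (Sketch)* A stage at scale $\delta$ estimates the loss of every active plan to within a fraction of $\delta+\Delta(U)$, and costs $O(\sum_yc_y)$. Leaf $y$ is inactive once $3\delta<\Delta_y$, so its costs form a geometric series. See Appendix A.1. ∎

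Next we show that the coefficient $\mathcal H$ is necessary, instance by instance.

**Theorem 5.2.** *Fix any finite tree as in Section 3.2.*

*(i) If a rule is consistent for unit-variance Gaussian payoffs with arbitrary real means, then $\liminf_m R_m/\ln m\ge\mathcal H/12$ on every such instance.*

*(ii) If a rule is consistent for Bernoulli payoffs, then $\liminf_m R_m/\ln m\ge\mathcal H/128$ on every Bernoulli instance whose means lie in $[1/4,1/2]$ and differ by at most $w_{\min}/8$.*

*Proof. (Sketch)* A change of measure gives one constraint on the visit counts for each subset of each plan. An inequality for metric trees, proved by integrating along a depth-first tour, combines these constraints with no loss depending on the depth. See Appendix A.2. ∎

Finally, consider the *regular tree* of Castellini et al. (2023). It has $D$ action levels and deterministic transitions. Each state has $L\ge0$ bootstrapped actions of positive probability, and $K\ge2$ non-bootstrapped actions of total baseline probability $q>0$. Put

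$$\kappa=1-q+qK,\qquad G=(K-1)\sum_{t=0}^{D-1}(L+1)^t\kappa^{D-1-t}.$$

Let $\mu^\eta$ be the Bernoulli instance with mean $1/2$ on a fixed plan and mean $1/2-\eta$ elsewhere.

**Theorem 5.3.** *On the regular tree, suppose that Assumption 1 holds, payoffs lie in $[0,1]$, and $\operatorname{gap}(x)\ge\eta$ for all $x\in\mathcal X^*$.*

*(i) For every $m\ge2$, Flow-SPIBB satisfies*

$$V-\mathbb E\bar X_m\le C\,\frac{G\ln m+D^2\ln^2(L+K)\,(L+K)^D}{\eta\,m}. \tag{6}$$

*If $\eta\le w_{\min}/8$, every rule consistent for Bernoulli payoffs has $\liminf_mR_m/\ln m\ge G/(128\eta)$ on $\mu^\eta$.*

*(ii) A variant of Flow-SPIBB, which is consistent for payoffs in $[0,1]$ and does not know $\eta$, satisfies (6) with $G$ replaced by*

$$G'=K^{1+\sqrt{D\ln(48/\eta)}}\sum_{t=0}^{D-1}(L+1)^tK^{q(D-1-t)}.$$

*If $\eta\le1/12$, every rule consistent for Bernoulli payoffs has, on $\mu^\eta$,*

$$\liminf_m\frac{R_m}{\ln m}\ge\frac{\max\{(L+1)^{D-1},\,K^{\lfloor q(D-1)\rfloor}\}}{86\,\eta}.$$

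*Proof. (Sketch)* Part (i) evaluates $\mathcal H$ and $\mathcal B$. For part (ii), bounded payoffs allow the rule to ignore paths with unusually many decision nodes. See Appendix A.3. ∎

For very small gaps, the optimal worst-case coefficient is therefore $\Theta(G/\eta)$, and $G$ has exponential base $\max\{L+1,\kappa\}$. For fixed $L,K,q$ and fixed $\eta\le1/12$, it is $\max\{L+1,K^q\}^De^{O(\sqrt D)}$. The term $L+1$ counts the branches on which optimal decisions must be learned. The other term measures the cost of ruling out a suboptimal subtree. For example, $L=2$, $K=8$ and $q=1/4$ give base 3 in both regimes, whereas $L+K=10$ and $LK=16$.

## 6. Conclusion

On finite trees with known probabilities and independent leaf payoffs, a change of selection rule gives a bias of order $\ln m/m$ with no assumption on the behaviour of the search. Under Assumption 1 the coefficient has the closed form (1), and it is optimal up to a universal factor in the cases covered by Theorem 5.2.

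These results give no upper bound for UCT itself. The constants are large, and we report no experiments. We have not shown that the term independent of $m$ is optimal, and we leave open whether an incrementally grown tree can attain the same bound.

## A. Proofs

### A.1. Upper Bound

Fix an epoch and an optimal plan $U^*$, and write $U_x^*=U^*\cap\mathcal Y_x$. Note that $\ell,\Lambda\ge1$. Lemmas A.1–A.4 use only parts (a) and (b) of Assumption 1.

**Lemma A.1 (design).** *Program (5) has a maximizer. It satisfies*

$$\sum_{y\in U}\frac{c_y}{z_y}\le g(U)\ \text{ for every active plan }U\text{ at }x,\qquad \sum_U\alpha_Ug(U)=\sum_yc_y. \tag{7}$$

*Moreover, $n_y\ge c_0\ell w_y^2/(2\delta^2)$ for every active leaf below $x$.*

*Proof.* First, each active leaf below a front node lies in an active plan with $\hat\Delta\le\delta$. This holds initially because $\hat\Delta\equiv0$. Pruning preserves it, since a plan that keeps one leaf active keeps all its leaves active. It also holds for the restriction of that plan to a new front node $x'$, because replacing the restriction by the best active plan at $x'$ can raise $\hat J$ by at most $\delta$.

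The objective is therefore finite somewhere. Since $g\ge\delta$, it tends to $-\infty$ as $\sum_U\alpha_U\to\infty$. So a maximizer exists, and all its $z_y$ are positive. Its partial derivative in each $\alpha_U$ is nonpositive, which is the inequality in (7). Its derivative along the scaling of $\alpha$ vanishes, which is the equality.

Applying the inequality to a plan containing $y$ with $g\le2\delta$ gives $z_y\ge c_y/(2\delta)$. This proves the last claim. ∎

In particular, only finitely many consecutive stages can have no quota, so the algorithm is well defined.

Give each stage its own independent table of payoffs, read as leaves are visited. Let $\xi_y$ be the error of the estimate of $\mu_y$ that the stage would produce from this table. Put

$$e_y=\big(\sqrt{n_y}\,|\xi_y|-\sqrt{2\Lambda}\big)_+$$

for leaves with a quota, and $e_y=0$ for the others. Call the stage *good* if $\sum_ye_y^2\le8\ell$, and *bad* otherwise.

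**Lemma A.2 (estimation).** *Given the history before its first visit, a stage is bad with probability at most $e^{-\ell}$. In a good stage, every active plan $U$ at $x$ satisfies*

$$\sum_{y\in U}w_y|\xi_y|\le\sqrt{10\,\delta g(U)/c_0}. \tag{8}$$

*Proof.* For $s\ge0$, the sub-Gaussian tail bound gives

$$\mathbb P(e_y>s)\le2e^{-\Lambda-s^2/2}=e^{-s^2/2}/|\mathcal Y|.$$

Hence

$$\mathbb Ee^{e_y^2/4}\le1+\frac1{|\mathcal Y|}\int_0^\infty\frac s2e^{-s^2/4}\,ds=1+\frac1{|\mathcal Y|}.$$

By independence and Markov's inequality, the stage is bad with probability at most $e^{1-2\ell}\le e^{-\ell}$.

Every active leaf satisfies $|\xi_y|\le(\sqrt{2\Lambda}+e_y)/\sqrt{n_y}$. For a leaf without a quota, this follows from $|\xi_y|\le1$ and $n_y<\Lambda$. Now use $n_y=w_yz_y$, $\sum_{y\in U}w_y=w_x$ and the Cauchy–Schwarz inequality:

$$\sum_{y\in U}w_y|\xi_y|\le\sqrt{2\sum_{y\in U}\frac{\Lambda w_x}{z_y}}+\sqrt{8\sum_{y\in U}\frac{\ell w_y}{z_y}}\le\sqrt{10\sum_{y\in U}\frac{\Lambda w_x+\ell w_y}{z_y}}.$$

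Equations (4) and (7) give (8). ∎

**Lemma A.3 (invariant).** *Until a bad stage ends, $U^*$ is active and reaches every front node. Moreover, at a front node $x$ with scale $\delta$, every active leaf has $\Delta_y\le3\delta$, and every active plan $U$ at $x$ satisfies*

$$\big|\hat J(U_x^*)-\hat J(U)-\Delta(U)\big|\le\tfrac12\big(\delta+\Delta(U)\big), \tag{9}$$

$$\tfrac12\big(\delta+\Delta(U)\big)\le g(U)\le2\big(\delta+\Delta(U)\big). \tag{10}$$

*Proof.* Each decision node above a front node has one active child. So if $U^*$ is active, it reaches every front node $x$, and $\Delta(U)=J(U_x^*)-J(U)$ for plans $U$ at $x$.

Inequality (9) implies $\hat\Delta(U_x^*)\le\delta/2$. Since $\hat\Delta(U)=\hat\Delta(U_x^*)+\hat J(U_x^*)-\hat J(U)$, it also implies

$$\tfrac12\big(\Delta(U)-\delta\big)\le\hat\Delta(U)\le\delta+\tfrac32\Delta(U). \tag{11}$$

This gives (10).

Initially $\delta=1$, $\hat J\equiv0$ and $\Delta\le1$, so all claims hold. Suppose that they hold when a good stage starts. By (8), (10) and $c_0=5120$, the new estimate of $J(U)$ has error at most $(\delta+\Delta(U))/16$. The new left side of (9) is then at most

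$$\delta/8+\Delta(U)/16. \tag{12}$$

This proves (9) at scale $\delta'=\delta/2$, with at least $\delta/8$ to spare. Thus $\hat\Delta(U_x^*)\le\delta'/2$, and $U^*$ survives the pruning. By (11), a plan with $\hat\Delta(U)\le\delta'$ has $\Delta(U)\le3\delta'$. So every surviving leaf has $\Delta_y\le3\delta'$.

Finally, let $U'$ be an active plan at a new front node $x'$. Applying (9) to $(U_x^*\setminus U_{x'}^*)\cup U'$ gives (9) for $U'$ at $x'$. ∎

Call a stage *clean* if no bad stage of its epoch ended before it started. Its *loss* is the sum of $\Delta(U_t\cap\mathcal Y_x)$ over all simulations $t$ during which it runs, whether or not they reach $x$.

**Lemma A.4 (loss of a stage).** *Given the history at its start, a clean stage has expected loss at most $18\sum_U\alpha_U\Delta(U)\le36\sum_yc_y$.*

*Proof.* A stage without quotas has no loss. Otherwise $z_x\ge n_y\ge1$ for some $y$. We may let the stage run to completion even if the epoch ends, since this only increases its loss.

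Each simulation independently reaches $y$ with probability $n_y/z_x$. In a block of $\lceil8z_x\rceil\le9z_x$ simulations, the number of visits to $y$ is binomial with mean at least $8n_y$. A quota is at most $2n_y$. By the Chernoff bound, the block misses it with probability at most $e^{-9n_y/4}\le1/(2|\mathcal Y|)$.

Each block therefore meets all quotas with probability at least $1/2$, and the expected duration is at most $18z_x$. The expected loss per simulation is $\sum_U\alpha_U\Delta(U)/z_x$. Wald's identity gives the first bound, and (10) and (7) give the second. ∎

**Proof of Theorem 5.1.** A stage without quotas is good, and a stage with quotas can end only after being visited. At most $\tau$ stages are visited in an epoch. By Lemma A.2, a bad stage ends with probability at most $\tau e^{-\ell}=1/\tau$. The simulations after such an end contribute at most 1 to (3) in that epoch. Before it, $\Delta(U_t)$ is the sum of $\Delta(U_t\cap\mathcal Y_x)$ over the front nodes.

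It remains to bound the total of the coefficients (4) over the clean stages.

*First term of (4).* By uniqueness, the leaves with $\Delta_y=0$ are those of $U^*$. Below a front node $x$ they have total weight $w_x$. The node also has an active suboptimal child, and hence an active plan of weight $w_x$ all of whose leaves have $\Delta_y>0$. So the active weight below $x$ is at most twice the weight of the active leaves with $\Delta_y>0$.

Such a leaf takes part in stages with distinct dyadic scales $\delta\ge\Delta_y/3$. Over these stages, $\sum1/\delta\le6/\Delta_y$. The first term therefore totals at most $12c_0\ell\mathcal H$.

*Second term of (4).* A front node $x$ has an active leaf with $\Delta_y\ge w_x\operatorname{gap}(x)$, so its scales satisfy

$$w_x/\delta\le3/\operatorname{gap}(x). \tag{13}$$

Summing over dyadic scales and over $x\in\mathcal X^*$ bounds the second term by $6c_0\Lambda\mathcal B$.

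By Lemma A.4, an epoch contributes at most

$$36c_0\,(12\ell\mathcal H+6\Lambda\mathcal B)+1. \tag{14}$$

*Sum over epochs.* For $x\in\mathcal X^*$, take the second-best child and continue optimally. The resulting leaves have total weight $w_x$, and each has $\Delta_y=w_x\operatorname{gap}(x)$. These sets of leaves are disjoint for different $x$. Hence

$$\mathcal H\ge\sum_{x\in\mathcal X^*}\frac1{\operatorname{gap}(x)}\ge1,\qquad \mathcal B\le|\mathcal Y|\,\mathcal H.$$

Epoch $k$ has $\ell\ge2^k$, so at most $3\Lambda$ epochs have $\ell<\Lambda|\mathcal Y|$. In all other epochs, $\Lambda\mathcal B\le\ell\mathcal H$. The epoch containing simulation $m\ge2$ has $\tau\le m^2$, so the values of $\ell$ up to that epoch sum to at most $8\ln m$. Summing (14) proves the first claim.

*Ties.* Suppose that (c) fails. Once $3\delta$ is below the smallest positive $\Delta_y$, all active leaves of a clean stage have $\Delta_y=0$, and the stage has no loss. The number of other stages per epoch is bounded in terms of the instance, and each has expected loss $O(\ell)$. Thus $R_m=O(\ln m)$.

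*Arbitrary means.* Suppose that (b) may fail too. By Lemma A.1, in all but finitely many epochs every active leaf below a front node has a quota. Lemma A.2 then does not need (b).

The initial stages have $g\equiv\delta=1$, so they satisfy the upper bound in (10). That bound is all that was used to derive (12), so the invariant holds from scale $1/2$ onward. By the first bound of Lemma A.4 and (7), an initial stage has expected loss at most $18\max_U\Delta(U)\sum_yc_y=O(\ell)$. The simulations after a bad stage contribute at most $\max_U\Delta(U)$ per epoch. Again $R_m=O(\ln m)$. ∎

### A.2. Lower Bound

Fix a consistent rule and an instance. Let $r=\liminf_mR_m/\ln m$, which we may assume finite. Pass to a subsequence that attains $r$ and along which, for each suboptimal plan $U$, the expected number of uses of $U$ divided by $\ln m$ converges. In this subsection $\alpha_U$ denotes that limit, which is finite by (3). Then

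$$r=\sum_{U\text{ suboptimal}}\alpha_U\Delta(U).$$

A leaf with $\Delta_y>0$ belongs only to suboptimal plans. Put $z_y=\sum_{U\ni y}\alpha_U$. The expected number of visits to $y$, divided by $\ln m$, tends to $w_yz_y$.

The next lemma is the standard argument of Lai & Robbins (1985).

**Lemma A.5.** *Let $I$ be a nonempty subset of a plan, with $\Delta_y>0$ for all $y\in I$. Raise each mean in $I$ by $\varepsilon_y\ge0$, staying within the payoff family. Suppose that the Kullback–Leibler divergence from the old payoff at $y$ to the new one is at most $\beta\varepsilon_y^2$. If $\sum_{y\in I}w_y\varepsilon_y>\Delta(I)$, then*

$$\beta\sum_{y\in I}w_yz_y\varepsilon_y^2\ge1.$$

*Proof.* Let $E$ be the event that more than $m/2$ of the plans $U_1,\dots,U_m$ meet $I$. In the original instance, every plan meeting $I$ is suboptimal. In the new instance, every plan avoiding $I$ has value at most $V$, while by (2) some plan has value above $V$.

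Writing $\mathbb P$ and $\mathbb P'$ for the two laws of the first $m$ simulations, consistency gives $\mathbb P(E)+\mathbb P'(E^c)\le m^{-1+o(1)}$. The Bretagnolle–Huber inequality states that this sum is at least $\frac12\exp(-\mathrm{KL}(\mathbb P\|\mathbb P'))$. By the chain rule, $\mathrm{KL}(\mathbb P\|\mathbb P')$ is the sum over leaves of the expected number of visits times the payoff divergence (see Lattimore & Szepesvári, 2020, Theorem 14.2 and Lemma 15.1). Take logarithms, divide by $\ln m$ and pass to the limit. ∎

**Lemma A.6 (tree inequality).** *Let $U$ be a plan and $U^+=\{y\in U:\Delta_y>0\}$. Suppose that numbers $b_y\ge0$ satisfy $\sum_{y\in I}b_y\le\beta\Delta(I)^2$ for every $I\subseteq U^+$. Then*

$$\sum_{y\in U^+}\frac{b_y}{\Delta_y}\le24\,\beta\,\Delta(U).$$

*Proof.* The paths from the root to $U$ form a tree of total length $\Delta(U)$. Traverse it depth first at unit speed, starting and ending at the root. The tour takes time $2\Delta(U)$.

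Let $d(s)$ be the distance from the root at time $s$. This function is 1-Lipschitz. Let $s_y$ be the time at which $y$ is visited, so that $d(s_y)=\Delta_y$. The tour needs time at least $\Delta_y$ to return to the root, so the interval $[s_y,\,s_y+\Delta_y/3]$ lies within it.

Let $I(s)$ be the set of $y\in U^+$ whose interval contains $s$. For $y\in I(s)$,

$$\tfrac23\Delta_y\le d(s)\le\tfrac43\Delta_y,\qquad 0\le s-s_y\le\Delta_y/3\le d(s)/2.$$

Take the path from the root to the position at time $s$, together with the part of the tour covered during the preceding $d(s)/2$ units of time. This set is connected and contains the root and all of $I(s)$. Hence, for every $y\in I(s)$,

$$\Delta(I(s))\le\tfrac32d(s)\le2\Delta_y.$$

Whenever $I(s)$ is nonempty, it follows that

$$\sum_{y\in I(s)}\frac{b_y}{\Delta_y^2}\le\frac4{\Delta(I(s))^2}\sum_{y\in I(s)}b_y\le4\beta.$$

Integrating over the tour gives $\frac13\sum_{y\in U^+}b_y/\Delta_y\le8\beta\Delta(U)$. ∎

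**Proof of Theorem 5.2.** Every perturbation used below satisfies $\varepsilon_y\le2\Delta(I)/w_y$. For Gaussian payoffs, Lemma A.5 applies with $\beta=1/2$.

In case (ii) we have $\Delta(I)\le w_{\min}/8$, so the perturbed means lie in $[1/4,3/4]$. The divergence between Bernoulli laws with means $a$ and $a'$ is at most $(a-a')^2/(a'(1-a'))$. The lemma therefore applies with $\beta=16/3$.

Taking $I=\{y\}$ and $\varepsilon_y=2\Delta_y/w_y$ shows that $z_y>0$. Put $b_y=w_y/z_y$ and $b(I)=\sum_{y\in I}b_y$. For $\theta\in(1,2]$, choose

$$\varepsilon_y=\frac{\theta\,\Delta(I)}{z_y\,b(I)}\le\frac{2\Delta(I)}{w_y}.$$

Then $\sum_{y\in I}w_y\varepsilon_y=\theta\Delta(I)$ and $\sum_{y\in I}w_yz_y\varepsilon_y^2=\theta^2\Delta(I)^2/b(I)$. Letting $\theta\downarrow1$ in Lemma A.5 gives $b(I)\le\beta\Delta(I)^2$. By Lemma A.6,

$$\mathcal H=\sum_{y:\,\Delta_y>0}\frac{z_yb_y}{\Delta_y}=\sum_{U\text{ suboptimal}}\alpha_U\sum_{y\in U^+}\frac{b_y}{\Delta_y}\le24\beta\,r.$$

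The two values of $\beta$ give the constants 12 and 128. ∎

### A.3. The Regular Tree

**Proof of Theorem 5.3(i).** At action level $t\in\{0,\dots,D-1\}$, the optimal plan reaches $(L+1)^t$ decision nodes. Let $x$ be one of them, and put $h=D-1-t$.

Each further action level multiplies total weight by $\kappa$. So the leaves below each of the $K-1$ suboptimal children of $x$ have total weight $w_x\kappa^h$. Each of them has $\Delta_y\ge w_x\eta$, with equality on $\mu^\eta$. Every leaf outside $U^*$ is counted once in this way. Hence $\mathcal H\le G/\eta$, with equality on $\mu^\eta$.

Moreover,

$$\mathcal B\le\frac K\eta\sum_{t=0}^{D-1}(L+1)^t(L+K)^{D-1-t}\le\frac{2(L+K)^D}\eta,\qquad\Lambda\le2D\ln(L+K).$$

Theorems 5.1 and 5.2(ii) now give both claims. ∎

**Proof of Theorem 5.3(ii).** For a leaf $y$ below a decision node $x$, let $j(y)$ count the decision nodes strictly between them. Within any plan at $x$, under the probabilities $w_y/w_x$, the variable $j$ is binomial with parameters $h$ and $q$.

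*Upper bound.* In a stage at $x$ with scale $\delta$, the variant *ignores* the leaves with

$$j(y)>j^*:=qh+\sqrt{D\max\{0,\ln(16w_x/\delta)\}}.$$

It omits the term $\ell w_y$ from their coefficients (4) and gives them no quota. No leaf is ignored once $\delta$ is small enough, so the variant is well defined.

The ignored leaves have weight at most $\delta/16$ in every plan at $x$. This is immediate if $16w_x\le\delta$ or $h=0$, and follows from Hoeffding's inequality otherwise. Bound (8) holds for the sum over the other leaves. Thus (12) increases by at most $\delta/8$, which is the slack available. Lemmas A.3 and A.4, and the argument for ties, remain valid.

Choosing uniformly at all decision nodes shows that $\sum_{y\in\mathcal Y_x}w_yK^{-1-j(y)}=w_x$. So the leaves that are not ignored have total weight at most $w_xK^{1+j^*}$. By (13), every clean stage has $j^*\le qh+\sqrt{D\ln(48/\eta)}$, and the ratios $w_x/\delta$ at a given node sum to at most $6/\eta$.

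The first term of (4) therefore totals at most $6c_0\ell G'/\eta$ per epoch. The second term is bounded as before. Since $\mathcal B\le|\mathcal Y|G'/\eta$, the same sum over epochs proves (6) with $G'$.

*Lower bound.* Use the notation of Appendix A.2 on $\mu^\eta$, where

$$r=\eta\sum_{y\notin U^*}w_yz_y.$$

Raising means outside $U^*$ by $4\eta$ keeps them in $[1/4,3/4]$. For any $I$ as in Lemma A.5 with $4\eta\sum_{y\in I}w_y>\Delta(I)$, that lemma with $\beta=16/3$ gives

$$\sum_{y\in I}w_yz_y\ge\frac1{86\,\eta^2}. \tag{15}$$

First let $I$ be a single suboptimal child of a last-level node of $\mathcal X^*$. Then $\Delta(I)=w_y\eta$, so (15) applies. There are at least $(L+1)^{D-1}$ such leaves, and hence $r\ge(L+1)^{D-1}/(86\eta)$.

Next fix a suboptimal child of the first decision node, which has weight $q$. Draw a plan below this child by independent uniform choices. Let $I$ consist of its leaves with $j(y)\ge j_0:=\lfloor q(D-1)\rfloor$.

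A binomial variable is at least the integer part of its mean with probability at least $1/2$ (Kaas & Buhrman, 1980). So $I$ has weight at least $q/2$, while $\Delta(I)=q\eta$. Thus (15) holds for every draw. Each leaf belongs to $I$ with probability at most $K^{-j_0}$. Averaging (15) over the draw gives $r\ge K^{j_0}/(86\eta)$. ∎
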